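# Stein Operators beyond Markov Chains: A Characterization and an Exponential Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein discrepancies are meant to assess an un-normalized model without sampling from it. Yet their guarantees usually come from Markov chains that would sample the model, and they miss the modes that those chains miss. We determine whether this is unavoidable on discrete spaces. We consider all bounded operators that satisfy Stein's identity for every model and can be estimated without bias from $Q$ probability ratios. We first show that each of them is $3^Q$ times the divergence of a bounded flow along a reversible Markov chain that uses $Q$ ratios per step. For small $Q$, a discrepancy that controls total variation therefore yields a sampler. We then show that an exponential loss is necessary. We construct a polynomial-time Stein operator on $\{0,1\}^d$, exact for every model, and a family of two-mode models on which its discrepancy controls total variation up to a factor $O(d^2)$. Its kernel test detects a missing mode from $O(d^2)$ observations. Any algorithm that finds a point of that mode needs $2^{\Omega(d/\log d)}$ evaluations of the model, even from a warm start.

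## 1. Introduction

Many discrete models can be evaluated only up to a normalization constant and are hard to sample. Stein's method offers a way to test them anyway. One chooses an operator $\mathcal T_p$ that depends only on ratios of probabilities and satisfies $\mathbb E_p[\mathcal T_pf]=0$, and then checks this identity on the data (Chwialkowski et al., 2016; Liu et al., 2016).

Yang et al. (2018) brought these tests to discrete spaces. They showed that, for a fixed $p$, the Stein operators are exactly those of the form $(\mathcal Lp/p)f-\mathcal L^*f$ for an adjoint pair $\mathcal L,\mathcal L^*$. They also suggested using this freedom to detect global differences that their local operator misses. Their characterization places no restriction on how $\mathcal L$ depends on $p$, so it does not say which operators can be evaluated, or how much those can detect.

Later discrete operators have mostly been generators of Markov chains (Hodgkinson et al., 2020; Shi et al., 2022). Their discrepancies are informative when the chain mixes, and then one could also have sampled the model. When the chain does not mix, Stein tests can be blind to the weights of separated modes (Wenliang & Kanagawa, 2020). This leaves a basic question: *is every usable Stein operator a sampler in disguise?*

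We answer it for operators that access the model through probability ratios and satisfy Stein's identity for every model. They may be signed, randomized, adaptive and nonlinear in $p$.

Our first result (Theorem 1) is a normal form. An operator that uses $Q$ ratios is a flow along a reversible chain that uses $Q$ ratios, up to a factor $3^Q$. For $Q=O(\log d)$ the answer is therefore yes, with polynomial overhead in queries.

Our main result (Theorem 3) is that for $Q=\mathrm{poly}(d)$ the answer is no, by an exponential margin. One explicit operator controls total variation on models that no algorithm can sample efficiently. It detects a missing mode of mass about one half which cannot be found, even from samples whose density is at most five times that of the model.

The operator follows signed proposals, most of which are decoys. The decoys cancel in expectation, but they mislead any algorithm that has to follow actual moves. The difficulty is to make Stein's identity exact for every model without revealing which proposals are decoys. The hard models are built for this purpose and are given by an evaluation oracle. The lower bound needs no complexity assumption.

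**Outline.** Section 2 fixes notation. Section 3 proves the characterization and states the separation. Section 4 constructs the operator, and Section 5 gives the associated test. Section 6 discusses related work. Section 7 defines the hard models and proves the separation, and Section 8 concludes. One lemma is proved in the Appendix.

## 2. Notation and Preliminaries

Let $\Omega$ be a finite set. A probability mass function (pmf) may have zeros unless it is called positive. We write $\|\cdot\|_1$ for the $\ell_1$ norm and $\neg_i$ for the flip of bit $i$. We use three standard facts.

**(F1)** Let $P$ be reversible for a positive pmf $p$, with conductance
$$\Phi=\min_{0<p(A)\le1/2}\ \frac1{p(A)}\sum_{x\in A,\,y\notin A}p(x)P(x,y).$$
After $t$ steps from $x$, the chain $(I+P)/2$ is within $p(x)^{-1/2}e^{-t\Phi^2/4}$ of $p$ in total variation (Sinclair & Jerrum, 1989).

**(F2)** Over a prime field $\mathbb F$, a univariate polynomial of degree less than $|\mathbb F|-1$ sums to zero. A polynomial of total degree $e$ that vanishes on $\{0,1\}^m$ equals $\sum_iz_i(z_i-1)U_i(z)$ with $\deg U_i\le e$ (Alon, 1999).

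**(F3)** A set containing at most half the vertices of a hypercube has at least as many boundary edges as vertices.

## 3. Universal Stein Operators

### 3.1. Definition and Examples

Test functions are real functions on a finite index set $I$. Taking $I=\Omega\times\{1,\dots,j\}$ gives vector-valued functions on $\Omega$.

**Definition 1** (Universal Stein operator). *Consider a randomized algorithm that receives $x$ with $p(x)>0$, adaptively queries at most $Q$ ratios $p(y)/p(x)$, and returns $\mu\in\mathbb R^I$ with $\|\mu\|_1\le1$. Put $\mathcal T_pf(x)=\mathbb E\langle\mu,f\rangle$. We call $\mathcal T$ a* universal Stein operator with budget $Q$ *if*
$$\mathbb E_{x\sim p}[\mathcal T_pf(x)]=0\quad\text{for every pmf }p\text{ on }\Omega\text{ and every }f.\tag{1}$$

**Definition 2** (Discrepancy and Stein factor). *For positive $p$, let*
$$\mathbb D(q\,\|\,p)=\sup_{\|f\|_\infty\le1}\mathbb E_q[\mathcal T_pf].$$
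*We say that $\mathcal T$ has* Stein factor $\tau$ *at $p$ if $\|q-p\|_{\rm TV}\le\tau\,\mathbb D(q\,\|\,p)$ for every pmf $q$.*

For example, fix a matrix $L$ and a cutoff $\Gamma\ge1$, and consider
$$\sum_yL(x,y)\min\Big\{\frac{p(y)}{p(x)},\Gamma\Big\}f(x)-\sum_yL(y,x)\min\Big\{1,\Gamma\frac{p(y)}{p(x)}\Big\}f(y).\tag{2}$$
Multiplying by $p(x)$ and summing verifies (1). When the relevant ratios lie in $[1/\Gamma,\Gamma]$, this is the operator of Yang et al. (2018). After rescaling, it has budget one, since we can sample a single term. Metropolis generators and single-site Gibbs generators on binary variables also have budget one.

Universality makes a test valid without assumptions on the model. Without it, an operator could simply have the weights of the modes built in.

### 3.2. Characterization of Universal Stein Operators

If $P$ is reversible for $p$ and $g(x,y)=-g(y,x)$, then $\sum_yP(x,y)g(x,y)$ has mean zero under $p$. The next theorem shows that every universal operator arises in this way, from a chain with the same budget.

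**Theorem 1.** *Let $\mathcal T$ be a universal Stein operator with budget $Q$. There is an algorithm using at most $Q$ ratios that, for every positive $p$, performs one step of a $p$-reversible chain $P$ with the following property. For every $f$ there is an antisymmetric $g_f$ with $|g_f|\le2\|f\|_\infty$ such that*
$$\mathcal T_pf(x)=3^Q\sum_yP(x,y)g_f(x,y).\tag{3}$$
*In particular,*
$$\mathbb D(q\,\|\,p)\le3^Q\sum_{x,y}|q(x)P(x,y)-q(y)P(y,x)|.\tag{4}$$

*Proof.* We may assume that the algorithm never repeats a query and never queries $x$. For a weight vector $w\ge0$, let $F_x(w)$ be $w(x)$ times its expected output at $x$ under the pmf proportional to $w$. Set $F_x(w)=0$ if $w(x)=0$. By (1), $\sum_xF_x(w)=0$. For $S\subseteq\Omega$ define
$$G_{x,S}=\sum_{U\subseteq S}(-1)^{|S\setminus U|}F_x(p1_U).$$
This vector depends only on $p|_S$ and vanishes unless $x\in S$. Moreover, $\sum_xG_{x,S}=0$, and Möbius inversion gives $\sum_SG_{x,S}=F_x(p)$.

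Run the algorithm at $x$, starting from $S=\{x\}$. At each query $y$, choose uniformly among three actions:

1. answer zero;
2. add $y$ to $S$ and answer truthfully;
3. add $y$ to $S$ and answer zero.

Let $\nu_x(S)$ be the probability of ending with $S$. It depends only on the ratios within $S$. We claim that
$$\|G_{x,S}\|_1\le3^Qp(x)\nu_x(S).\tag{5}$$
Fix the algorithm's coins, and consider $x\in U\subseteq S$. If the run on $p1_U$ omits some point of $S\setminus\{x\}$, toggle the first such point in $U$. This preserves the run and reverses its sign, so these terms cancel in pairs. The remaining sets $U$ correspond to distinct sequences of actions ending with $S$. Each sequence has probability at least $3^{-Q}$, which proves (5).

The chain draws $S\sim\nu_x$, querying every point that is added to $S$. With probability $\|G_{x,S}\|_1/(3^Qp(x)\nu_x(S))$, it moves to a point $y\in S$ drawn proportionally to $\|G_{y,S}\|_1$. Otherwise it stays at $x$. All these probabilities are determined by the queried ratios.

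Put $Z_S=\sum_y\|G_{y,S}\|_1$ and omit sets with $Z_S=0$. For $x\ne y$,
$$p(x)P(x,y)=3^{-Q}\sum_S\frac{\|G_{x,S}\|_1\|G_{y,S}\|_1}{Z_S},$$
so $P$ is reversible. Define $g_f$ by
$$p(x)P(x,y)g_f(x,y)=3^{-Q}\sum_S\frac{\|G_{y,S}\|_1\langle G_{x,S},f\rangle-\|G_{x,S}\|_1\langle G_{y,S},f\rangle}{Z_S},$$
with $g_f=0$ where $P=0$. This function is antisymmetric and bounded by $2\|f\|_\infty$. Summing over $y$ gives (3). Averaging (3) under $q$ and using antisymmetry gives (4). □

**Corollary 2.** *If $\mathcal T$ has budget $Q$ and Stein factor $\tau$ at $p$, then $p$ can be sampled within total variation $\varepsilon$, from any starting point $x$, using*
$$O\Big(Q\,9^Q\tau^2\log\frac1{\varepsilon p(x)}\Big)$$
*ratio queries.*

*Proof.* Apply (4) to $q=p(\cdot\,|A)$ with $p(A)\le1/2$. Since $\|q-p\|_{\rm TV}\ge1/2$, we obtain $\Phi\ge1/(4\tau3^Q)$. Now use (F1). □

These two statements count queries. They do not bound the time needed to compute the transition probabilities.

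### 3.3. An Exponential Separation

**Theorem 3.** *There are constants $c_1,c_2>0$ such that the following holds for all large $d$. There is an explicit universal Stein operator $\mathcal T$ on $\{0,1\}^d$ that uses $\mathrm{poly}(d)$ queries, arithmetic operations and random draws. There is also a random positive pmf $p$, with disjoint sets $M_1,M_2$ of equal mass at least $1/2-2^{-d}$ and a pmf $q_0\le5p$ supported on $M_1$, such that:*

*(a) For every realization, $\mathcal T$ has Stein factor $c_1d^2$ at $p$.*

*(b) Algorithm 1 below, with the exponentiated Hamming kernel, has level $\alpha$ for every null model. For every realization, every $\varepsilon\ge2^{-d}$ and every $q$ with $|q(M_2)-1/2|\ge\varepsilon$, it rejects with probability at least $1-\alpha$ once $n\ge c_1d^2/(\alpha\varepsilon^2)$.*

*(c) Any algorithm that uses at most $2^{c_2d/\log d}$ evaluations of the un-normalized pmf and samples from $q_0$ outputs a point of $M_2$ with probability at most $2^{-c_2d/\log d}$. The probability includes the choice of the model.*

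By (c), the factor $3^Q$ in Theorem 1 cannot be replaced by $\exp(Q^{o(1)})$, and Corollary 2 has no polynomial version for samplers of any kind.

## 4. A Stein Operator from Certified Tables

We use (2) with a skew-symmetric matrix that the operator reads from the model. Its rows are signed lists, accompanied by a certificate of skew-symmetry. The certificate must reveal little about the lists, and even a corrupted certificate must produce an exactly skew-symmetric matrix.

### 4.1. Signed Tables and Their Certificates

Let $\lambda=\lfloor c_0d/\log d\rfloor$ for a small constant $c_0$, and let $D=2\lambda$. Choose $R=2^\ell$ with $4D2^\lambda\le R<8D2^\lambda$. Put $X=\{0,1\}^{3\lambda}$ and $m=6\lambda+\ell$. We call elements of $X$ *labels*.

**Definition 3** (Signed table). *A* table *$T$ has a cell for each $(x,r)\in X\times\{0,1\}^\ell$. Each cell is blank or contains a sign and a label. Let $T_{x,r}(y)$ be the sign if the cell contains $y$, and zero otherwise. Put*
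$$L_T(x,y)=\frac1R\sum_rT_{x,r}(y).$$
*The table is* skew *if $L_T(x,y)=-L_T(y,x)$ for all $x,y$.*

We certify a skew table in three steps.

**Flows.** For $z=(x,y,r)\in\{0,1\}^m$ and integers $J_1(z),\dots,J_\ell(z)$, define the residual
$$e(z)=T_{x,r}(y)+T_{y,r}(x)-\sum_{i=1}^\ell\big[J_i(x,y,r)-J_i(x,y,\neg_ir)\big].$$
For every $T$ and $J$,
$$L_T(x,y)+L_T(y,x)=\frac1R\sum_re(x,y,r).\tag{6}$$
If $T$ is skew, routing along a spanning tree of the $r$-cube for each pair $(x,y)$ gives a solution of $e\equiv0$ with $\|J\|_1\le2^{2m}$. Put $K=2^{5m}$. Draw $J$ from the integer solutions with $\|J\|_1<K^2$, with probability proportional to $e^{-\|J\|_1/K}$.

**Records.** Fix a Boolean circuit of size $\mathrm{poly}(m)$ that checks $e(z)=0$. The *record* $W(z)$ is a bit string containing the cell $(x,r)$, the numbers $J_i(z)$, each written with a sign and $10m$ bits, and the gate values of the circuit at $z$.

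The circuit reads the two cells from the records at $(x,0,r)$ and $(y,0,r)$. It reads the flows from the records at $z$ and $(x,y,\neg_ir)$. Denote these addresses by $\psi_0z=z,\psi_1z,\dots,\psi_cz$, where $c=\ell+2$.

Let $\delta=5m$, and let $\mathbb F$ be a prime field with $2\delta+1<|\mathbb F|\le4\delta+2$. Each $\psi_j$ extends to an affine map of $\mathbb F^m$, whose linear part we denote by $\dot\psi_j$. The gate equations, acceptance by the circuit, and Booleanity of all the records read form a system $\mathcal C(z;W)=0$. It consists of $\mathrm{poly}(m)$ equations of degree at most two in $z,W(\psi_0z),\dots,W(\psi_cz)$.

**Polynomials.** Draw $\widehat W$ uniformly among the polynomial maps of degree at most two in each variable that extend $W$. Then draw $U_1,\dots,U_m$ uniformly among the polynomial maps of total degree at most $\delta$ for which
$$E(z;\Pi):=\mathcal C(z;\widehat W)-\sum_iz_i(z_i-1)U_i(z)\tag{7}$$
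is the zero polynomial, where $\Pi=(\widehat W,U_1,\dots,U_m)$. Such maps exist by (F2). The values of $\Pi$ on $\mathbb F^m$ form the *honest certificate* of $T$.

**Lemma 4** (Certificates reveal little). *For every skew table $T$, an algorithm making $t\le2^{\lambda/2}$ adaptive queries to its honest certificate can be simulated, within total variation $2^{-\lambda}$, by reading $O(m^3t)$ cells of $T$. The simulator does not otherwise depend on $T$.*

The proof is in the Appendix.

### 4.2. Exact Skew-Symmetry

Checking the certificate at random would give skew-symmetry up to a small error, whereas (1) must be exact. We show that the error has an unbiased estimator which is exponentially small *on every run*. We can therefore subtract it at a uniformly chosen label without losing boundedness.

**Lemma 5.** *Every function $\Pi$ with the domain and range of a certificate determines a matrix $L_\Pi$ on $X$ such that:*

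*(i) $L_\Pi$ is skew-symmetric.*

*(ii) If $\Pi$ is an honest certificate of $T$, then $L_\Pi=L_T$.*

*(iii) Given $x$ and access to $\Pi$, one can draw in $\mathrm{poly}(m)$ time a vector with expectation $L_\Pi(x,\cdot)$, at most two nonzero entries, and $\ell_1$ norm at most $3/2$.*

*Proof. Checks.* For $v\in\mathbb F^m$, put $\Pi^v(z)=-\sum_{t\ne0}\Pi(z+tv)$. Say that $(u,v)$ *passes* if both of the following hold:

- for each $j$, the map $t\mapsto\Pi(u+t\dot\psi_jv)$ is a polynomial of degree at most $\delta$;
- $E(u;\Pi^v)=0$.

Let $\theta$ be the probability that a uniform pair passes.

Fix $z\in\{0,1\}^m$. To a *block* $(\rho,\sigma)\in(\mathbb F^m)^2$ we attach the $C=2(c+1)(|\mathbb F|-1)$ checks
$$(\psi_jz+t\rho,\ \sigma),\qquad(\psi_jz+t\sigma,\ \rho),\qquad 0\le j\le c,\ t\ne0.$$
For a uniform block, each of these pairs is uniform. Call the block *good* if all of them pass. We claim that a good block satisfies
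$$\Pi^\rho(\psi_jz)=\Pi^\sigma(\psi_jz)\ \text{ for all }j,\qquad E(z;\Pi^\rho)=0.\tag{8}$$
By (F2), both sides of the first equation equal $\sum_{s,t\ne0}\Pi(\psi_jz+t\rho+s\sigma)$. For the second equation, the checks $(\psi_jz+t\rho,\sigma)$ show that
$$s\mapsto\Pi^\rho(\psi_j(z+s\sigma))=-\sum_{t\ne0}\Pi(\psi_jz+t\rho+s\dot\psi_j\sigma)$$
has degree at most $\delta$. Hence $s\mapsto E(z+s\sigma;\Pi^\rho)$ has degree at most $2\delta$. The checks $(z+s\sigma,\rho)$ make it vanish at all $|\mathbb F|-1>2\delta$ nonzero points, so it also vanishes at zero.

*Decoding.* Let $N=30Cm$, and let $\omega=(\rho_1,\dots,\rho_N,\sigma_1,\dots,\sigma_N)$ be uniform. At any Boolean address, decode the record as the strict majority value of the $\widehat W$-components of $\Pi^{\rho_1},\dots,\Pi^{\rho_N}$. If there is no such value, or it is not Boolean, use the zero record.

Reading cell $(x,r)$ at address $(x,0,r)$, we obtain a table $T^\omega$, flows $J^\omega$ and residuals $e^\omega$, with $|e^\omega|\le2^{11m}$. Define
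$$\widetilde L=\theta^N\,\mathbb E_\omega[L_{T^\omega}],\qquad L_\Pi=\tfrac12(\widetilde L-\widetilde L^{\mathsf T}).$$
This gives (i). For an honest certificate, $\theta=1$ and $T^\omega=T$, which gives (ii). By (6),
$$L_\Pi(x,y)=\widetilde L(x,y)-\frac1{2R}\sum_r\theta^N\,\mathbb E_\omega[e^\omega(x,y,r)].\tag{9}$$

*A nonzero residual forces many failures.* Suppose that more than half of the $N^2$ blocks $(\rho_a,\sigma_b)$ are good for $z$. Then some $b$ is good with more than half of the indices $a$. By (8), these indices give the same records at all addresses $\psi_jz$. Since $z$ is Boolean, those records satisfy $\mathcal C(z;\cdot)=0$. They are therefore the decoded records, and $e^\omega(z)=0$.

Consequently, if $e^\omega(z)\ne0$, there are a cyclic shift $s$ and an index $i\le C$ such that check $i$ fails in at least $N/(2C)$ of the blocks $(\rho_a,\sigma_{a+s})$. Let $e_{s,i}(\omega)$ equal $e^\omega(z)$ when $(s,i)$ is the first such pair, and zero otherwise. Then $e^\omega(z)=\sum_{s,i}e_{s,i}(\omega)$.

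*Estimating the residual.* Fix $(s,i)$. The $N$ blocks $(\rho_a,\sigma_{a+s})$ are independent and together determine $\omega$. Generate each of them by drawing two uniform candidates and applying check $i$ to both:

- If both pass, keep the first, with weight $1$.
- If exactly one fails, keep that one, with weight $1/2$.
- If both fail, keep the first, with weight $0$.

The weighted law of the kept block is exactly $\theta$ times the uniform law. So $e_{s,i}(\omega)$ times the product of the weights has expectation $\theta^N\mathbb E_\omega[e_{s,i}]$. Whenever $e_{s,i}(\omega)\ne0$, the product of the weights is at most $2^{-N/(2C)}=2^{-15m}$.

Summing over $(s,i)$ gives an estimator $\hat e(z)$, computable in polynomial time, with
$$\mathbb E[\hat e(z)]=\theta^N\mathbb E_\omega[e^\omega(z)],\qquad|\hat e(z)|\le NC\,2^{-4m}\le1/|X|.$$

*Estimating a row.* Draw $N$ uniform checks, $\omega$ and $r$ independently. If all the checks pass, take the vector $T^\omega_{x,r}(\cdot)$, and otherwise take zero. Then draw $y\in X$ and $r'$ uniformly, and add $-\frac12|X|\,\hat e(x,y,r')$ to coordinate $y$. By (9), this proves (iii). □

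### 4.3. The Operator

A certificate has $|\mathbb F|^m\mathrm{poly}(m)=2^{O(\lambda\log\lambda)}$ bits. For small $c_0$, we can therefore identify the labels and the bit addresses with disjoint subsets of $\Omega=\{0,1\}^d$. Let $o$ be the zero label.

Any pmf $p$ defines a function $\Pi(p)$. The bit at address $u$ is $1\{p(u)>2^{-4d}p(o)\}$, and groups of bits are reduced modulo $|\mathbb F|$. Let $\Lambda=\{y:p(y)\le2^{-d}p(o)\}$ be the set of *light* points. For $f=(f_1,f_2)$ define
$$\begin{aligned}
\mathcal T^{(1)}_pf_1(x)&=\sum_yL_{\Pi(p)}(x,y)\min\Big\{1,\frac{p(y)}{p(x)}\Big\}\big(f_1(x)+f_1(y)\big),\\
\mathcal T^{(2)}_pf_2(x)&=1\{x\in\Lambda\}f_2(x)-1\{x=o\}\sum_{y\in\Lambda}\frac{p(y)}{p(x)}f_2(y),\\
\mathcal T_pf&=\tfrac14\big(\mathcal T^{(1)}_pf_1+\mathcal T^{(2)}_pf_2\big).
\end{aligned}\tag{10}$$
Here $L_{\Pi(p)}$ is extended by zero outside $X\times X$.

**Theorem 6** (Stein's identity). *Equation (10) defines a universal Stein operator that uses $\mathrm{poly}(d)$ queries and operations.*

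*Proof.* The expectation of the first component under $p$ is
$$\sum_{x,y}L_{\Pi(p)}(x,y)\min\{p(x),p(y)\}\big(f_1(x)+f_1(y)\big).$$
This vanishes by Lemma 5(i). In the second component, the two terms cancel in expectation if $p(o)>0$, and both contribute zero if $p(o)=0$.

Bits of $\Pi(p)$ and membership in $\Lambda$ are determined by comparing two ratios. Lemma 5(iii) estimates the first component by a vector of $\ell_1$ norm at most $3$. The sum in the second component is estimated from one uniform $y\in\Omega$, with coefficient $2^d1\{y\in\Lambda\}p(y)/p(o)\le1$. After division by four, the total norm is at most one. □

## 5. Goodness-of-Fit Testing via KDSD

We kernelize as in Yang et al. (2018). Let $k$ be a positive definite kernel on $\Omega$ with $k(x,x)\le1$, and let $\mathcal H$ be its reproducing kernel Hilbert space. For an output $\mu$ of the operator, put
$$\xi(\mu)=\Big(\sum_y\mu(y,j)k(\cdot,y)\Big)_{j=1,2}\in\mathcal H^2.$$
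Then $\|\xi\|\le1$. The squared kernelized discrete Stein discrepancy (KDSD) is $\mathbb S(q\,\|\,p)=\|\mathbb E\xi\|^2$, where the expectation is over $x\sim q$ and the operator's coins.

**Algorithm 1** KDSD test with a randomized Stein operator

1. **Input:** ratio access to $p$, independent observations $x_1,\dots,x_n\sim q$ with $n\ge2$, kernel $k$, level $\alpha$.
2. Reject if some observation has probability zero. Otherwise run the operator independently at each $x_i$ to obtain $\xi_i$.
3. Compute $\widehat{\mathbb S}=\frac1{n(n-1)}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle$.
4. **Output:** reject $H_0:q=p$ if $\widehat{\mathbb S}>2/(n\sqrt\alpha)$.

**Lemma 7.** *Algorithm 1 has level $\alpha$ for every $p$. It rejects with probability at least $1-\alpha$ whenever $n\,\mathbb S(q\,\|\,p)\ge32/\alpha$.*

*Proof.* The statistic has mean $\mathbb S$. The variance formula for U-statistics gives $\mathrm{Var}(\widehat{\mathbb S})\le4\mathbb S/n+4/n^2$. Under the null, $\mathbb S=0$ by Theorem 6, and Chebyshev's inequality gives the level. If $n\mathbb S\ge32/\alpha$, the threshold is at most $\mathbb S/2$. The probability of acceptance is then at most $16/(n\mathbb S)+16/(n\mathbb S)^2\le\alpha$. □

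## 6. Related Work and Discussion

**Stein operators and mixing.** The generator method of Barbour (1988) derives Stein factors from the convergence of a Markov process. Gorham et al. (2019) develop it for Stein discrepancies, and Liu et al. (2026) survey the area. Choi (2017) relates Stein factors to the hitting and mixing times of a given chain. For a generator $P-I$, the converse is elementary: the average $\bar q$ of $t$ successive laws satisfies $\|\bar q(P-I)\|_1\le2/t$. Theorem 1 assumes no chain and constructs one from the operator. Its Möbius expansion is the device used by Grimmett (1973) for Markov random fields. We know of no earlier separation between sampling and an operator whose identity is exact for all models.

**Goodness-of-fit tests.** Besag & Clifford (1989) obtain exact tests from invariant Markov kernels. Liu et al. (2023) reduce blindness to mode weights by perturbing the data with kernels that jump between modes. On our models, no efficient kernel carries $q_0$ to the missing mode. Bezáková et al. (2019) prove hardness of identity testing for explicit graphical models. Our result concerns the opposite possibility, that testing is easy while sampling is hard.

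**Proof checking.** Section 4 uses several established tools:

- arithmetization (Babai et al., 1991) and vanishing certificates (Ben-Sasson & Sudan, 2008);
- self-correction along lines, including the double-sum argument for (8) (Rubinfeld & Sudan, 1996);
- multiquadratic extensions that hide a table (Aaronson & Wigderson, 2009).

Lemma 4 is a zero-knowledge property of the kind studied by Kilian et al. (1997) and Gur et al. (2024). The exchange of passing and failing checks in Lemma 5 is inspired by soundness amplification against no-signaling provers (Kalai et al., 2014). Here it produces a bounded unbiased correction that makes an identity exact. Random labels and misleading branches also underlie the oracle lower bounds of Childs et al. (2003) and Gilyén et al. (2021).

## 7. Application: Detecting a Mode That Cannot Be Found

### 7.1. The Model

Choose disjoint *levels* $V_1,\dots,V_{2D}\subseteq X$, each of size $2^\lambda$, uniformly subject to $o\in V_1$. Let $V$ be their union. Let $M_1$ consist of the first $D$ levels and $M_2$ of the others. Let $q_0$ be uniform on the first $\lambda$ levels.

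Put $\phi_i=\min\{i,2D-i\}$ and $\gamma=2^\lambda/R$, so that $1/(8D)<\gamma\le1/(4D)$. The cells of $x\in V_i$ contain:

- $\phi_i$ copies of $(+,y)$ for every $y\in V_{i+1}$;
- $\phi_{i-1}$ copies of $(-,y)$ for every $y\in V_{i-1}$;
- as *decoys*, $2D-\max\{\phi_i,\phi_{i-1}\}$ copies of both $(+,y)$ and $(-,y)$ for every $y\in V_1$.

These take at most $4D2^\lambda\le R$ cells. Fill the remaining cells with blanks, and order each list independently and uniformly. Labels outside $V$ have blank lists.

The decoys cancel, so the table $T$ is skew. Its matrix satisfies $L_T(x,y)=-L_T(y,x)=\phi_i/R$ for $x\in V_i$ and $y\in V_{i+1}$, and is zero elsewhere.

Draw an honest certificate $\Pi$ of $T$. Give weight $1$ to the points of $V$, weight $2^{1-4d}$ to the addresses whose certificate bit is one, and weight $2^{-4d}$ to all other points. Let $p$ be proportional to these weights. Then
$$\Pi(p)=\Pi,\qquad\Lambda=\Omega\setminus V,\qquad p(\Lambda)\le2^{1-3d}p(o).$$
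The claims about the masses of $M_1$ and $M_2$ follow. Since $q_0$ is uniform on a quarter of $V$, we also have $q_0\le5p$.

### 7.2. Proof of Theorem 3

**Part (a).** Let $h=q/p$. By (10) and Lemma 5(ii), $4\,\mathbb D(q\,\|\,p)=\mathbb D_1+\mathbb D_2$, where
$$\mathbb D_1=\sum_{x\in V}p(x)\Big|\sum_yL_T(x,y)\big(h(x)-h(y)\big)\Big|,\qquad\mathbb D_2=\sum_{y\in\Lambda}p(y)|h(y)-h(o)|.$$
Let $h_i$ be the average of $h$ on $V_i$. Put $u_i=\phi_i(h_i-h_{i+1})$, with $u_0=u_{2D}=0$. For $x\in V_i$, the inner sum in $\mathbb D_1$ is $\gamma$ times
$$(\phi_i-\phi_{i-1})\big(h(x)-h_i\big)+u_i+u_{i-1}.\tag{11}$$
Let $a_i$ be the average absolute value of (11) on $V_i$, and put $a=\sum_ia_i$. Then $\mathbb D_1=\gamma\,p(V_1)\,a$.

Averaging (11) gives $|u_i+u_{i-1}|\le a_i$, so $|u_i|\le a$ for all $i$. Since $|\phi_i-\phi_{i-1}|=1$, the average of $|h-h_i|$ on $V_i$ is at most $2a_i$. Also,
$$|h_i-h_1|\le a\sum_{j=1}^{2D-1}\frac1{\phi_j}\le2a(1+\log D).$$
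It follows that
$$\sum_{x\in V}p(x)|h(x)-h_1|\le\frac{2+4D(1+\log D)}{\gamma}\,\mathbb D_1=O(d^2)\,\mathbb D_1.$$
Finally, $\mathbb E_ph=1$ and $p(\Lambda)\le p(o)$ give
$$\|q-p\|_{\rm TV}\le\mathbb E_p|h-h_1|\le2\sum_{x\in V}p(x)|h(x)-h_1|+\mathbb D_2=O(d^2)\,\mathbb D(q\,\|\,p).$$

**Part (b).** The exponentiated Hamming kernel is
$$k(x,x')=\exp\Big(-\frac1d\sum_i1\{x_i\ne x_i'\}\Big)=\prod_i\big(b_++b_-(-1)^{x_i+x_i'}\big),\qquad b_\pm=\frac{1\pm e^{-1/d}}2.$$
Expanding the product shows that $k-b_+^d$ is positive semidefinite. Moreover, $b_+^d\ge e^{-1/2}$. Thus $\mathbb S(q\,\|\,p)\ge e^{-1/2}(s_1^2+s_2^2)$, where
$$s_1=\mathbb E_q[\mathcal T_p(1,0)]=\frac\gamma2\big(q(M_1)-q(M_2)\big),\qquad s_2=\mathbb E_q[\mathcal T_p(0,1)]\ge\frac{q(\Lambda)-2^{1-3d}}4.$$
Now $2q(M_2)-1=q(M_2)-q(M_1)-q(\Lambda)$. So the hypothesis implies $|q(M_1)-q(M_2)|\ge\varepsilon$ or $q(\Lambda)\ge\varepsilon$. In either case $\mathbb S(q\,\|\,p)$ is at least a constant times $\varepsilon^2/d^2$, and Lemma 7 applies.

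**Part (c).** An evaluation of the weights reveals only membership in $V$ or one certificate bit. Suppose that the algorithm uses at most $2^{\lambda/4}$ evaluations and samples. By Lemma 4, at a cost of $2^{-\lambda}$ in probability, we may replace it by an algorithm that takes $t=O(m^32^{\lambda/4})$ steps. Each step draws a sample from $q_0$, tests membership in $V$, or reads a cell of $T$. We count its output as a final membership query.

Consider an ideal experiment that grows a forest, starting with the root $o$:

- Each sample is a new root.
- A new cell of an existing node is positive with probability $2D\gamma$, negative with probability $(2D-1)\gamma$, and blank otherwise. A nonblank cell creates a new child.
- Every new node receives a uniform label among those not yet seen or queried.
- Labels outside the forest are reported to lie outside $V$ and to have blank lists.

Each node also has a hidden level. The root $o$ has level $1$, and the other roots have uniform levels in $\{1,\dots,\lambda\}$. Suppose that a parent has level $i\le D$. A positive child has level $i+1$ with probability $i/(2D)$. A negative child has level $i-1$ with probability $(i-1)/(2D-1)$. In every other case, including a parent above level $D$, the child is a decoy and has level $1$.

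The algorithm's view does not depend on the levels, so we may draw them after the forest is complete. Given all levels drawn earlier, each child is a decoy with probability at least $1/2$. A node can have level $D+1=2\lambda+1$ only if it has depth at least $\lambda$ and the last $\lambda$ steps leading to it contain no decoy. Such a node therefore exists with probability at most $t2^{-\lambda}$.

Couple the real and ideal experiments until such a node appears. In the real experiment, expose the list orders and the random labelling of the vertices of $V$ only as needed. There are three possible differences at each step:

1. A real cell is drawn from the unread part of its list instead of the whole list. This costs at most $t/R$ in total variation.
2. The vertex drawn, which is uniform within its level, may have appeared already. This has probability at most $(t+1)2^{-\lambda}$.
3. A newly guessed label may lie in $V$. This has probability at most $2D2^\lambda/(2^{3\lambda}-2t-1)\le2^{-\lambda}$.

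Outside these events the experiments agree, and the algorithm names no point of $M_2$ unless a node of level $D+1$ appears. Its success probability is thus $O(t^22^{-\lambda})$, which is at most $2^{-\lambda/4}$ for large $d$. Together with Theorem 6, this proves Theorem 3. □

## 8. Conclusion

A universal Stein operator that inspects few probability ratios is a Markov chain sampler in another form. One that inspects polynomially many can control total variation and detect a missing mode when no efficient sampler exists. Stein's method is therefore strictly more powerful than the generator method in the evaluation model.

Three questions remain open. The optimal loss in Theorem 1 lies between $\exp(Q^{\Omega(1)})$ and $3^Q$. Our operator relies on randomized evaluation, and we do not know whether a deterministic one can achieve the separation. Finally, our hard models contain exponentially long certificates, and the results do not establish a separation for a standard parametric family.

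## Appendix

We first reduce adaptive simulation to a statement about fixed queries.

**Lemma 8.** *Let a random oracle $O$ be drawn given an array $s$ from a known set of valid arrays. Suppose that each sequence $Y$ of at most $t$ queries determines a set $B(Y)$ of positions, which grows as $Y$ is extended. Suppose also that*
$$\Pr_s(O|_Y=v)\le e^\eta\Pr_{s'}(O|_Y=v)$$
*for every $v$, whenever valid arrays $s,s'$ agree on $B(Y)$. Then $t$ adaptive queries can be simulated within total variation $2t\eta$ by reading $s$ only on $B(Y)$.*

*Proof.* At each query, read the new positions of $B(Y)$ and choose a valid $s'$ that agrees with everything read. Draw the answer from its conditional law under $s'$, given the previous answers. Each conditional probability is at least $e^{-2\eta}$ times the true one. Hence every transcript receives at least $e^{-2t\eta}$ times its true probability. □

**Proof of Lemma 4.** We apply Lemma 8 twice.

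*Simulating polynomials from records.* Call $W$ valid if $\mathcal C(z;W)=0$ on the whole cube. For queries $Y\subseteq\mathbb F^m$, put $Y^+=\bigcup_j\psi_j(Y)$.

Consider the matrix that maps the values of a multilinear polynomial on $\{0,1\}^m$ to its values on $Y^+$. Let $B_0\subseteq\{0,1\}^m$ index a basis of its columns, so that $|B_0|\le(c+1)t$. Independent columns remain independent when rows are added, so $B_0$ can be chosen to grow with $Y$. Since these columns span the column space, there is a multilinear $g$ with
$$g=0\ \text{ on }Y^+,\qquad g=1\ \text{ on }\{0,1\}^m\setminus B_0.$$
Set $B(Y)=\bigcup_j\psi_j(B_0)$. This set contains $B_0$ and has size $O(m^2t)$.

Let $W,W'$ be valid and agree on $B(Y)$. Let $h$ be the multilinear extension of $W'-W$. The translation $\widehat W\mapsto\widehat W'=\widehat W+gh$ is a bijection from the admissible extensions of $W$ to those of $W'$. It preserves values on $Y^+$.

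The difference $\Delta=\mathcal C(\cdot\,;\widehat W')-\mathcal C(\cdot\,;\widehat W)$ has degree at most $4m$ and vanishes on the cube. Because $\mathcal C$ is quadratic,
$$\Delta=\sum_j(g\circ\psi_j)H_j,$$
where each component of $H_j$ is a sum of components of $h\circ\psi_j$ multiplied by polynomials of degree at most $2m$. In particular, $H_j$ vanishes on $B_0$. So $(1-g)H_j$ vanishes on the cube and has degree at most $4m$. Write
$$\Delta=g\Delta+\sum_j(g\circ\psi_j)(1-g)H_j,$$
and apply (F2) to $\Delta$ and to each $(1-g)H_j$ on the right. We obtain
$$\Delta=\sum_iz_i(z_i-1)\Delta_i,\qquad\deg\Delta_i\le5m=\delta.$$
Every term of $\Delta_i$ has a factor $g$ or $g\circ\psi_j$, so $\Delta_i$ vanishes on $Y$.

Fix such a choice for each $\widehat W$. The map $(\widehat W,(U_i))\mapsto(\widehat W',(U_i+\Delta_i))$ is a bijection between the two sets of certificates, and it preserves all answers on $Y$. Both certificate laws are uniform, because for each $\widehat W$ the admissible $(U_i)$ form a coset of one fixed linear space. Lemma 8 therefore applies with $\eta=0$.

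Each record is computed from two cells and $2\ell$ flow values. We have thus reduced the certificate queries to $t'=O(m^3t)$ queries to $T$ and $J$.

*Simulating flows from the table.* First remove the restriction $\|J\|_1<K^2$. There are at most $m2^m$ flow variables, so the excluded solutions have total weight at most
$$e^{-K/2}\sum_{J}e^{-\|J\|_1/(2K)}\le e^{-K/2}(5K)^{m2^m}.$$
The spanning-tree solution has weight at least $e^{-1}$. Removing the restriction therefore changes the law by at most $2^{-m}$ in total variation. The simulator above may halt if it receives values with no valid completion.

For each pair $(x,y)$, delete the edge $\{r,\neg_ir\}$ of the $r$-cube whenever $J_i(x,y,r)$ is queried. Fewer than $R/4$ edges are deleted, since $t'<R/4$. Some remaining component contains more than half the vertices. Otherwise a union of components would have between $R/4$ and $R/2$ vertices, contradicting (F3). By (F3) again, the number of vertices outside this large component is at most the number of deleted edges.

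Let $B(Y)$ contain the cells $(x,r)$ and $(y,r)$ for every pair $(x,y)$ and every $r$ outside its large component. This set grows with $Y$ and has size at most $2t'$.

Suppose that two skew tables agree on $B(Y)$. For each $(x,y)$, the change in $T_{x,r}(y)+T_{y,r}(x)$ is supported on the large component and sums to zero. Route it along a spanning tree of that component. Each tree edge carries at most $4R$, so the resulting integer flow has total $\ell_1$ norm at most $4|X|^2R^2\le2^{2m}$. It vanishes at every queried variable.

Translation by this flow is a bijection between the two solution sets and preserves the queried values. It changes each weight, and hence the normalizing sum, by a factor of at most $\exp(2^{2m}/K)$. Lemma 8 applies with $\eta=2^{1-3m}$.

In total, the simulator reads $O(m^3t)$ cells and has error at most $2^{-m}+2t'\eta\le2^{-\lambda}$. □
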